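# Gordon's theorem for a locally shuffled block SRHT on distributed architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block subsampled randomized Hadamard transform (block SRHT) splits a vector of length $n$ into $p$ blocks of size $r$ and sketches it with local fast transforms and one sum-reduce. It is known to embed subspaces. We analyze it on arbitrary sets. Suppose that each of $P$ processors holds $K$ blocks and randomly shuffles its own entries, and that the output signs of the transform are replaced by Gaussian weights. Then, with probability at least $1-\delta$, a sketch with $l$ rows distorts a fixed subset $T$ of the unit sphere by at most
$$\lambda\big(w(T)+C\sqrt{r\log(2n/\delta)}\big)/\sqrt l ,$$
where $w(T)$ is the Gaussian width. On one processor $\lambda=1$, as for a dense Gaussian matrix. In general $\lambda^2=(1+o(1))\log(2p)/\log(2K)$ as $K\to\infty$. This factor is attained, with its constant, when $n$ is polynomial in $p$ and $r\ge\log P$. With the original signs the distortion bound holds within a factor $\pi$. In particular, the unmodified block SRHT with a suitable block size is a restricted isometry of fixed accuracy with the optimal order $k\log(en/k)$ of rows, and is applied in $O(n\log n)$ operations. We also derive error bounds for low-rank approximation.

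## 1 Introduction

Sketching replaces a large problem by a small one through a random linear map. A good map should be cheap on the machine that stores the data, and it should need no more rows than a Gaussian matrix. The second requirement has a precise meaning that goes well beyond subspaces.

**Definition 1.1.** Let $T$ be a nonempty compact subset of the unit sphere $S^{n-1}$. Its *Gaussian width* is $w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. The *distortion* of $\Omega\in\mathbb R^{l\times n}$ on $T$ is $\max_{x\in T}\big|\|\Omega x\|-1\big|$.

Gordon [2] proved that a matrix with independent $N(0,1/l)$ entries has distortion at most
$$\big(w(T)+C\sqrt{\log(2/\delta)}\big)/\sqrt l \tag{1.1}$$
with probability at least $1-\delta$. This one bound covers subspaces, point clouds, sparse vectors and low-rank matrices. The coefficient one in front of $w(T)$ is sharp: if $T$ is cut out by a convex cone, the kernel meets $T$ once $l$ is slightly below $w(T)^2$ [4].

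The guarantees for fast transforms are weaker. For fixed $\delta$, a subsampled randomized Hadamard transform (SRHT) has distortion $\varepsilon$ with $O(\varepsilon^{-2}w(T)^2\log^4n)$ rows [6]. Sun and Xu [7] use three Hadamard rounds to replace $n$ in this bound by $w(T)/\varepsilon$. They ask whether a Hadamard-based map can reach $O(\varepsilon^{-2}w(T)^2)$.

For $k$-sparse vectors, the optimal order is known when $k$ is below about $\sqrt n$ [9]. For several other structured sets it is known up to complexity about $n^{1/3}$ [8]. The bounds for all $k$ in [10, 11, 13] carry extra logarithms, and one of them is unavoidable for sampled Hadamard rows [12]. Gaussian thresholds are known to persist for dense matrices with independent entries [14], and for basis pursuit with certain structured matrices [15].

For distributed data, Balabanov, Beaupère, Grigori and Lederer [1] introduced the block SRHT, which communicates like a Gaussian matrix and uses fast transforms locally. They proved that $O(\varepsilon^{-2}(d+\log\frac n\delta)\log\frac d\delta)$ rows embed a $d$-dimensional subspace. Their experiments showed Gaussian accuracy, and they recommended the transform for moderate processor counts. Martínez Aguilar and Grigori [5] later reached the optimal order for subspaces by composing block transforms with sparse matrices. We ask whether the block SRHT satisfies (1.1) itself, and how the answer depends on the number of processors.

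Section 2 defines the sketch and states the results. Section 3 applies them to low-rank approximation. The main theorem is proved in Section 4 and the lower bound in Section 5. Section 6 lists what remains open.

### Contributions

We add to the block SRHT a shuffle that needs no communication. With Gaussian weights, we prove (1.1) for every set, up to an additive term governed by the block size and a factor $\lambda$ governed by the distribution of the data. With signs we lose at most a further factor $\pi$. To our knowledge, no published transform of near-linear cost has been shown to satisfy (1.1) on all sets with leading coefficient one, as this one does on a single processor.

We also show that $\lambda$ is sharp in the asymptotic regime of Theorem 2.2. For the worst set, distributing the data multiplies Gordon's number of rows by $\log p/\log K$ to leading order.

The main new tool is Proposition 4.4. It controls a Gaussian process uniformly over a sphere without losing a logarithm for its many scales. The following ingredients come from earlier work.

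- The Gaussian comparison for block diagonal matrices is of the type developed by Akhtiamov et al. [16].
- The one-step inequality in Proposition 4.4 is Maurey's [17].
- Uniform approximation of rearranged Gaussian marginals was studied by Bartl and Mendelson [18] for independent samples.
- Variances of order statistics are bounded through Rényi's representation, as in [19].

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and trace norms.

## 2 Block SRHT with local shuffles

Let $n=pr$, where $r$ is a power of two. The block SRHT of [1] is
$$\Omega_0=[\,\Omega^{(1)}\ \cdots\ \Omega^{(p)}\,],\qquad \Omega^{(i)}=\sqrt{r/l}\;\widetilde D^{(i)}RHD^{(i)} .$$
Here $H$ is the orthogonal $r\times r$ Walsh–Hadamard matrix. The matrix $R$, common to all blocks, samples $l$ rows uniformly with replacement. The $D^{(i)}$ are diagonal matrices of random signs. We call the entries of the diagonal matrices $\widetilde D^{(i)}$ the *weights*. They are random signs in [1], and we also allow them to be standard Gaussian. All random choices are independent.

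Let $p=PK$, with $K$ blocks on each of $P$ processors. We identify $x\in\mathbb R^n$ with the $p\times r$ array whose $i$-th row is the $i$-th block of $x$. A *segment* consists of the $K$ entries of one column that are held by one processor. Let $\Pi$ permute each of the $Pr$ segments uniformly and independently, and put
$$\Omega=\Omega_0\Pi .$$
For $K=1$ we have $\Omega=\Omega_0$. A product $\Omega x$ needs one sum-reduce of $l$ numbers and
$$O\big((n/P)(\log(2r)+l/r)\big) \tag{2.1}$$
operations per processor.

**Theorem 2.1 (Main Theorem).** *There is an absolute constant $C$ with the following property. Let $T\subseteq S^{n-1}$ be nonempty and compact, and let $0<\delta<1$. Define*
$$\kappa=\frac{\log(2p)}{\log(2K)},\qquad \lambda=\sqrt\kappa\,\Big(1+\frac{C}{\sqrt{\log(2K)}}\Big),\qquad \rho=C\sqrt{r\log(2n/\delta)},$$
$$\theta=\frac1{\sqrt l}\min\big\{\lambda\,(w(T)+\rho),\ \ w(T)+\sqrt P\,\rho\big\}.$$
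*Each of the following holds with probability at least $1-\delta$.*

*(a) With Gaussian weights, the distortion of $\Omega$ on $T$ is at most $\theta$.*

*(b) With sign weights, $1-\pi\theta\le\|\Omega x\|^2\le(1+\pi\theta/2)^2$ for all $x\in T$.*

*(c) With Gaussian weights, if $T=\mathcal K\cap S^{n-1}$ for a closed convex cone $\mathcal K$ and $\sqrt l\le w(T)-\sqrt P\rho$, then $\ker\Omega$ meets $T$.*

To read the theorem, take $\delta=1/n$ and $w(T)^2\ge\log n$, and let $r$ be of order $w(T)^2/\log n$. If $P$ is at most a fixed power of $2K$, then $\kappa$ is bounded. Either choice of weights then gives distortion $\varepsilon$ with $O(\varepsilon^{-2}w(T)^2)$ rows and $O(\varepsilon^{-2}n\log n)$ operations in total. Dividing $r$ by a slowly growing factor makes $\rho$ negligible and increases the cost by at most that factor. When $Pr\log n=o(w(T)^2)$, parts (a) and (c) place the phase transition of every convex cone at the Gaussian location.

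The next result shows that $\kappa$ cannot be removed.

**Theorem 2.2.** *Let $p\to\infty$ with $\log n=O(\log p)$ and $r\ge\log P$. There are sets $T\subseteq S^{n-1}$ with $r\log n=o(w(T)^2)$ and the following properties.*

*(i) If $p$ is large and $l\le c\,\kappa\,w(T)^2$, then $\ker\Omega$ meets $T$ for every realization of $\Omega$, whatever the weights.*

*(ii) Suppose also that $K\to\infty$ and that the weights are Gaussian. Fix $0<\eta<1$. The probability that $\ker\Omega$ meets $T$ tends to one if $l\le(1-\eta)\kappa\,w(T)^2$, and to zero if $l\ge(1+\eta)\kappa\,w(T)^2$.*

By (1.1), a dense Gaussian matrix avoids the same sets with $(1+\eta)w(T)^2$ rows.

Two important classes of sets need neither the shuffle nor the factor $\kappa$. The first arises in low-rank approximation.

**Proposition 2.3.** *Suppose that $T\subseteq\{B_1^{\mathrm T}y_1+B_2^{\mathrm T}y_2:\|y_1\|,\|y_2\|\le1\}$, where $\|B_1\|_2,\|B_2\|_2\le1$. For all $P$ and $K$, parts (a) and (b) of Theorem 2.1 hold with*
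$$\theta=\big(\|B_1\|_F+\|B_2\|_F+C\sqrt r\,\log(2n/\delta)\big)/\sqrt l .$$

The second class consists of the sets invariant under coordinate permutations. For these $\Omega T=\Omega_0T$, and the law of $\Omega_0$ does not depend on $P$. Thus Theorem 2.1 with $P=1$ applies to $\Omega_0$, however its blocks are distributed. The unit $k$-sparse vectors have $w(T)^2\le Ck\log(en/k)$, which gives the following.

**Corollary 2.4.** *Let $0<\varepsilon<1$, $1\le k\le n$, and*
$$l\ge C\varepsilon^{-2}\big(k\log(en/k)+r\log(2n/\delta)\big).$$
*With probability at least $1-\delta$, the original block SRHT $\Omega_0$ satisfies $\big|\|\Omega_0x\|^2-\|x\|^2\big|\le\varepsilon\|x\|^2$ for all $k$-sparse $x$.*

Take $\delta=1/n$ and $r$ within a factor two of $k\log(en/k)/\log(en)$, padding with zeros if necessary. Then $O(\varepsilon^{-2}k\log(en/k))$ rows suffice, and by (2.1) the cost is $O(\varepsilon^{-2}n\log n)$.

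## 3 Randomized low-rank approximation

Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, and $[\![A]\!]_d$ for its best rank-$d$ approximation. Put $\chi=1$ for Gaussian weights and $\chi=\pi$ for signs. Parts (a) and (b) show that $\ker\Omega$ avoids $T$ when $\theta<1/\chi$.

### 3.1 Randomized singular value decomposition

**Corollary 3.1.** *Let $A\in\mathbb R^{m\times n}$ and $1\le d<\min(m,n)$. Let $\widehat A$ be the orthogonal projection of $A$ onto the range of $A\Omega^{\mathrm T}$. Suppose that*
$$\zeta:=\sqrt l/\chi-\sqrt d-C\sqrt r\,\log(2n/\delta)>0 .$$
*Then, for any $P$ and $K$, with probability at least $1-\delta$,*
$$\|A-\widehat A\|_2\le\max\big\{\sigma_{d+1},\ \|A-[\![A]\!]_d\|_F/\zeta\big\}.$$

*Proof.* Call the right side $t$. Let the rows of $B_1$ be the leading $d$ right singular vectors of $A$. Put $B_2=(A-[\![A]\!]_d)/t$, or $B_2=0$ if $t=0$. Let $T$ consist of all unit vectors of the form in Proposition 2.3. Since $\|B_1\|_F+\|B_2\|_F\le\sqrt d+\zeta$, we have $\theta<1/\chi$ if the constant in $\zeta$ is large enough. So $\ker\Omega$ avoids $T$ with probability at least $1-\delta$.

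The error equals $\max\{\|A^{\mathrm T}y\|:\|y\|\le1,\ \Omega A^{\mathrm T}y=0\}$. If it exceeded $t$, a maximizer would give a vector $A^{\mathrm T}y/\|A^{\mathrm T}y\|$ in $T\cap\ker\Omega$. ∎

With Gaussian weights and a negligible last term in $\zeta$, the coefficient of the tail is $1/(\sqrt l-\sqrt d)\le2\sqrt l/(l-d)$. The classical expectation bound for dense Gaussian sketches has coefficient $e\sqrt l/(l-d)$ [20].

### 3.2 Nyström approximation

Let $A$ be positive semidefinite, and let $A^{\rm Nys}=A\Omega^{\mathrm T}(\Omega A\Omega^{\mathrm T})^\dagger\Omega A$. Its spectral error is the square of the error in Corollary 3.1 for $A^{1/2}$ [21]. Hence, if $\zeta>0$, then with probability at least $1-\delta$,
$$\|A-A^{\rm Nys}\|_2\le\max\big\{\sigma_{d+1},\ \|A-[\![A]\!]_d\|_*/\zeta^2\big\}.$$

### 3.3 Single-view approximation of general matrices

We can also apply $\Omega$ to the $n=m_1m_2$ entries of an $m_1\times m_2$ matrix, shared evenly among the processors in any fixed way. One draw then serves all inputs, with recovery by trace norm minimization [22].

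**Corollary 3.2.** *Let $k\ge1$ and $l\ge C\kappa\big(k(m_1+m_2)+r\log(2n/\delta)\big)$. With probability at least $1-\delta$, the following holds for all $A\in\mathbb R^{m_1\times m_2}$ at once. Every matrix $\widehat A$ of least trace norm with the same sketch as $A$ satisfies*
$$\|A-\widehat A\|_*\le4\|A-[\![A]\!]_k\|_*,\qquad \|A-\widehat A\|_F\le\|A-[\![A]\!]_k\|_*/\sqrt k .$$

*Proof.* The set $T=\{X:\|X\|_F=1,\ \|X\|_*\le4\sqrt k\}$ has width at most $4\sqrt k(\sqrt{m_1}+\sqrt{m_2})$. By Theorem 2.1, the kernel avoids it with probability at least $1-\delta$. Then $E=\widehat A-A$ satisfies
$$\|[\![E]\!]_k\|_*\le\sqrt k\,\|E\|_F\le\tfrac14\|E\|_* .$$
By Mirsky's inequality,
$$\|A\|_*\ge\|A+E\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(E)|\ge\|A\|_*-2\|A-[\![A]\!]_k\|_*+\|E\|_*-2\|[\![E]\!]_k\|_* .$$
The two displays give both bounds. ∎

## 4 Proof of the main theorem

A union bound over a net of $T$ is too weak here. For example, let $K=1$, let $r\ge4$ be a power of four, and let $x$ be the indicator of a subgroup of size $\sqrt r$ in one block. Then $\Omega x=0$ with probability at least $2^{-\sqrt r}(1-r^{-1/2})^l$. For large $r$ and $l\ge r$, this is far above $e^{-cl}$.

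We therefore proceed in three steps.

1. Gaussian comparison reduces the problem to a family of arrays $V(\alpha)$ indexed by $\alpha\in S^{r-1}$.
2. All these arrays are simultaneously close to arrays whose columns look Gaussian.
3. The signs and the shuffle remove the dependence between the columns.

We freely use Gaussian concentration: an $s$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2s^2/2}$ for all real $t$. Arrays carry the Euclidean structure of $\mathbb R^n$. We write $\Gamma$ for an independent standard Gaussian $p\times r$ array, and set
$$\Lambda=\sqrt{r\log(2n/\delta)},\qquad \phi(U)=\max_{x\in T}\langle U,x\rangle .$$
The function $\phi$ is convex and $1$-Lipschitz, and $\mathbb E\phi(\Gamma)=w(T)$.

### 4.1 Reduction to a Gaussian process

Let $h_1,\dots,h_r\in\{\pm1\}^r$ be the rows of $\sqrt rH$, written as column vectors. Let $D=\operatorname{diag}(D^{(1)},\dots,D^{(p)})$ and $\Sigma=D\Pi$. Thus $\Sigma$ applies an independent uniform signed permutation to each segment. Viewing $\Sigma x$ as an array, define
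$$z_j(x)=r^{-1/2}(\Sigma x)h_j\in\mathbb R^p,\qquad\text{so that}\qquad \sum_j\|z_j(x)\|^2=\|x\|^2 .$$

Let $q=l/r$, and let $q_j$ be the number of times that $R$ selects row $j$. Collect the corresponding weights in a $q_j\times p$ matrix $G_j$. Up to the order of its coordinates,
$$\Omega x=q^{-1/2}\,Gz(x),\qquad Gz:=(G_1z_1,\dots,G_rz_r). \tag{4.1}$$

Take auxiliary independent standard Gaussian vectors $g_1,\dots,g_r\in\mathbb R^p$, and put
$$V(\alpha)=\sum_{j=1}^r\alpha_j\,g_jh_j^{\mathrm T},$$
$$W_+=\mathbb E_g\max_{\|\alpha\|=1}\phi(\Sigma^{\mathrm T}V(\alpha)),\qquad W_-=\mathbb E_g\min_{\|\alpha\|=1}\phi(\Sigma^{\mathrm T}V(\alpha)).$$
The numbers $W_\pm$ depend only on $\Sigma$, and $W_+\ge0$. Since the $h_j$ are orthogonal,
$$\mathbb E\max_{\|\alpha-\alpha'\|\le1/n}\|V(\alpha)-V(\alpha')\|\le\frac{\sqrt r}{n}\,\mathbb E\max_j\|g_j\|\le1. \tag{4.2}$$

**Theorem 4.1 (Slepian, Gordon [3]).** *Let $X_{s,t}$ and $Y_{s,t}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{s,t}X_{s',t'}\ge\mathbb EY_{s,t}Y_{s',t'}$, with equality whenever $s=s'$. Then*
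$$\mathbb E\max_{s,t}X_{s,t}\le\mathbb E\max_{s,t}Y_{s,t},\qquad \mathbb E\min_s\max_tX_{s,t}\ge\mathbb E\min_s\max_tY_{s,t}.$$

**Proposition 4.2.** *Fix $R$ and $\Sigma$, and let the weights be Gaussian. Put $\beta=\max_j|\sqrt{q_j}-\sqrt q|$ and $\beta'=\beta+C\sqrt{\log(2r)}$. Then*
$$\mathbb E\max_{x\in T}\|Gz(x)\|\le\sqrt q+W_+/\sqrt r+\beta',$$
$$\mathbb E\min_{x\in T}\|Gz(x)\|\ge\sqrt q-W_+/\sqrt r-\beta',$$
$$\mathbb E\min_{\|y\|=1}\max_{x\in T}\langle y,Gz(x)\rangle\ge W_-/\sqrt r-\sqrt q-\beta'.$$

*Proof.* Split $y\in S^{l-1}$ into pieces $y_j\in\mathbb R^{q_j}$. Let $\gamma_j\in\mathbb R$ and $f_j\in\mathbb R^{q_j}$ be further independent standard Gaussians. For $z=z(x)$ with $x\in T$, define
$$X_{z,y}=\langle y,Gz\rangle+\sum_j\gamma_j\|y_j\|\|z_j\|,\qquad Y_{z,y}=\sum_j\|z_j\|\langle f_j,y_j\rangle+\sum_j\|y_j\|\langle g_j,z_j\rangle .$$
The covariance of $X$ minus that of $Y$ is
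$$\sum_j\big(\|y_j\|\|y_j'\|-\langle y_j,y_j'\rangle\big)\big(\|z_j\|\|z_j'\|-\langle z_j,z_j'\rangle\big).$$
This is nonnegative, and it vanishes if $z=z'$ or $y=y'$. So Theorem 4.1 applies with either index in the role of $s$.

Since $\sum_j\|y_j\|\|z_j\|\le1$, the last sum in $X$ is at most $\max_j|\gamma_j|$ in absolute value. Likewise, the first sum in $Y$ is at most $\max_j\|f_j\|$ in absolute value. The second sum in $Y$ equals $r^{-1/2}\langle V(\alpha),\Sigma x\rangle$, where $\alpha_j=\|y_j\|$. Moreover,
$$\mathbb E\max_j|\gamma_j|+\mathbb E\max_j\big|\|f_j\|-\sqrt q\big|\le\beta' .$$
This proves the first and third inequalities.

The second inequality is trivial if some $q_j=0$, because then $\beta\ge\sqrt q$. Otherwise, choose $y_j=\|z_j\|f_j/\|f_j\|$ in $\max_yY_{z,y}$. The first sum is then at least $\min_j\|f_j\|$, and the second is at least $-r^{-1/2}\phi(\Sigma^{\mathrm T}V(-\alpha))$. Theorem 4.1 completes the proof. ∎

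### 4.2 Uniform control of the columns

For fixed $\alpha\in S^{r-1}$, every column of $V(\alpha)$ is standard Gaussian. We show that choosing $\alpha$ after seeing the $g_j$ changes little. We need the following consequence of Maurey's property $(\tau)$ and Jensen's inequality.

**Theorem 4.3 (Maurey [17]).** *Let $g$ be a standard Gaussian vector, and let $f\ge0$ be continuous with $\mathbb Ef(g)<\infty$. Then*
$$\mathbb E\exp\Big(\min_y\big\{f(y)+\tfrac14\|g-y\|^2\big\}\Big)\le\exp\big(\mathbb Ef(g)\big).$$

Call $\mathcal C$ a *product set* if it consists of the arrays whose $b$-th column lies in $\mathcal C_b$ for each $b$, where $\mathcal C_1,\dots,\mathcal C_r\subseteq\mathbb R^p$ are nonempty and closed. Put
$$d(\mathcal C)=\big(\mathbb E\operatorname{dist}(\Gamma,\mathcal C)^2\big)^{1/2}.$$

**Proposition 4.4.** *For every product set $\mathcal C$,*
$$\mathbb E\max_{\|\alpha\|=1}\operatorname{dist}(V(\alpha),\mathcal C)\le C\big(d(\mathcal C)+\sqrt{r\log(2n)}\big).$$

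*Proof.* For $v\ge0$, let $\Psi_v(U)=\mathbb E\operatorname{dist}(U+\sqrt v\,\Gamma,\mathcal C)^2$. The squared distance to $\mathcal C$ is a sum of functions of single columns. Each column of $a\,g_jh_j^{\mathrm T}+\sqrt v\,\Gamma$ has law $N(0,(v+a^2)I)$. Hence, for fixed $U$,
$$\mathbb E\,\Psi_v(U+a\,g_jh_j^{\mathrm T})=\Psi_{v+a^2}(U). \tag{4.3}$$

A *word* of length $t$ is a sequence $\omega=((j_1,a_1),\dots,(j_t,a_t))$ in which the indices $j_s\le r$ are distinct, the $a_s$ are nonzero integer multiples of $n^{-2}$, and
$$v_\omega:=1-\sum_sa_s^2\ge0 .$$
There are at most $N^t$ words of length $t$, where $N=2n^3$.

We attach to each word an array $U_\omega$ and a number $S_\omega$, both depending only on $g_{j_1},\dots,g_{j_t}$. For the empty word they are zero. If $\omega'$ is $\omega$ followed by $(j,a)$, put
$$f(y)=\frac{1}{ra^2}\,\Psi_{v_{\omega'}}(U_\omega+a\,yh_j^{\mathrm T}).$$
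Let $y_{\omega'}$ be the lexicographically first minimizer of $f(y)+\frac14\|g_j-y\|^2$, and define
$$U_{\omega'}=U_\omega+a\,y_{\omega'}h_j^{\mathrm T},$$
$$S_{\omega'}=S_\omega+\frac{\Psi_{v_{\omega'}}(U_{\omega'})-\Psi_{v_\omega}(U_\omega)}{ra^2}+\tfrac14\|g_j-y_{\omega'}\|^2. \tag{4.4}$$

The vector $g_j$ is independent of $(U_\omega,S_\omega)$. By (4.3), the conditional mean of $f(g_j)$ is $\Psi_{v_\omega}(U_\omega)/(ra^2)$. Theorem 4.3 therefore bounds the conditional mean of $e^{S_{\omega'}-S_\omega}$ by one. By induction, $\mathbb Ee^{S_\omega}\le1$ for every word.

Write $|\omega|$ for the length of $\omega$, and set
$$Z=\log(2N)+\log\sum_\omega(2N)^{-|\omega|}e^{S_\omega}.$$
The sum includes the empty word, so it is at least one. Its mean is at most two. Consequently
$$\mathbb EZ\le\log(4N),\qquad S_\omega\le|\omega|\,Z\quad\text{for every word }\omega. \tag{4.5}$$

Now fix a realization and a unit vector $\alpha$. Round the entries of $\alpha$ toward zero to multiples of $n^{-2}$. The result $\alpha'$ satisfies $\|\alpha-\alpha'\|\le1/n$. Let $\omega$, of length $t$, list the nonzero entries of $\alpha'$ *in order of decreasing absolute value*. Then $v_\omega\le2/n$.

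Write $S_s$ and $y_s$ for the quantities attached to the prefix of $\omega$ of length $s$, and put $a_{t+1}=0$. Summation by parts and (4.5) give
$$\sum_{s=1}^ta_s^2(S_s-S_{s-1})=\sum_{s=1}^t(a_s^2-a_{s+1}^2)S_s\le Z\sum_{s=1}^t(a_s^2-a_{s+1}^2)\,s=Z\sum_{s=1}^ta_s^2\le Z .$$
Multiply by $r$ and insert (4.4). The terms involving $\Psi$ telescope. By orthogonality of the $h_j$,
$$r\sum_sa_s^2\|g_{j_s}-y_s\|^2=\|V(\alpha')-U_\omega\|^2 .$$
Since $\Psi_1(0)=d(\mathcal C)^2$, we obtain
$$\Psi_{v_\omega}(U_\omega)+\tfrac14\|V(\alpha')-U_\omega\|^2\le d(\mathcal C)^2+rZ .$$

The triangle inequality gives $\operatorname{dist}(U_\omega,\mathcal C)\le\Psi_{v_\omega}(U_\omega)^{1/2}+\sqrt{nv_\omega}$. Therefore
$$\operatorname{dist}(V(\alpha'),\mathcal C)\le3\sqrt{d(\mathcal C)^2+rZ}+\sqrt2 .$$
The right side does not depend on $\alpha$. The proposition follows from (4.2) and (4.5). ∎

**Lemma 4.5.** *Let $\mathcal C$ be a product set, let $\mu\in\mathbb R$ and $s\ge1$, and fix a sign $\pm$. Suppose that*
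$$\mathbb E_\Sigma\exp\big(\pm t(\phi(\Sigma^{\mathrm T}U)-\mu)\big)\le e^{t^2s^2/2}\qquad\text{for all }U\in\mathcal C,\ t>0 .$$
*Then $\pm(W_\pm-\mu)\le C(d(\mathcal C)+s\Lambda)$ with probability at least $1-\delta/3$. The same statement holds conditionally on $\Pi$.*

*Proof.* Let $\mathcal N$ be a $1/n$-net of $S^{r-1}$ with at most $(3n)^r$ points. For $\alpha\in\mathcal N$, let $U(\alpha)$ be a nearest point of $\mathcal C$ to $V(\alpha)$. These points are determined by $\mathcal C$ and the $g_j$. By (4.2) and Proposition 4.4,
$$\pm(W_\pm-\mu)\le F+C(d(\mathcal C)+\Lambda),\qquad F:=\mathbb E_g\max_{\alpha\in\mathcal N}\pm\big(\phi(\Sigma^{\mathrm T}U(\alpha))-\mu\big).$$
Jensen's inequality and the hypothesis give $\mathbb E_\Sigma e^{tF}\le(3n)^re^{t^2s^2/2}$. By Markov's inequality with the best $t$, we have $F\le Cs\Lambda$ with probability at least $1-\delta/3$. ∎

### 4.3 The effect of the shuffle

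For $u\in\mathbb R^K$, let $u^*$ be the decreasing rearrangement of $(|u_i|)$, and let $\|u\|_{[k]}=u_1^*+\dots+u_k^*$. For a standard Gaussian $g\in\mathbb R^K$, put $\bar u=\mathbb Eg^*$ and $m_K(k)=\mathbb E\|g\|_{[k]}$.

Let $O$ be the set of signed permutations of $\bar u$. By the classical description of weak majorization [23],
$$Q:=\operatorname{conv}O=\{u:\|u\|_{[k]}\le m_K(k)\text{ for all }k\le K\}.$$
Split the coordinates into $k$ groups of size at least $\lfloor K/k\rfloor$, and take the largest absolute value in each. The standard lower bounds for Gaussian maxima give
$$m_K(k)/k\ge\max\big\{c\sqrt{\log(eK/k)},\ \sqrt{2\log(K/k)}-C\big\}. \tag{4.6}$$

**Lemma 4.6.** *If the constant in the definition of $\lambda$ is large enough, then*
$$\mathbb E\operatorname{dist}(g,O)^2\le\mathbb E\|g^*-\bar u\|^2\le\tfrac\pi2\log(eK),\qquad \mathbb E\operatorname{dist}(g,\lambda Q)^2\le\frac{C\log(2n)}{P}.$$

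*Proof.* The first inequality follows by giving $\bar u$ the order and signs of $g$.

The hazard rate of $|g_1|$ is at least $\sqrt{2/\pi}$. So $|g_1|$ is an increasing $\sqrt{\pi/2}$-Lipschitz function of a standard exponential variable. By Rényi's representation, the $i$-th largest of $K$ independent exponentials has variance $\sum_{m=i}^Km^{-2}$. Hence
$$\sum_i\operatorname{Var}(g_i^*)\le\frac\pi2\sum_{m=1}^K\frac1m\le\frac\pi2\log(eK).$$

For the last bound, put $L=\log(2K)$, so that $e^{-\kappa L}=1/(2p)$. Note that $L\le K$ and $\log(eK/L)\ge cL$. We check the constraints defining $\lambda Q$ in two ranges.

*The range $k<L$.* Here (4.6) gives $m_K(k)/k\ge\max\{c\sqrt L,\sqrt{2L}-C\}$. It follows that $k\sqrt{2L}\le(1+C/\sqrt L)\,m_K(k)$. Except with probability $2Ke^{-\kappa L}=1/P$, we have $\|g\|_\infty\le\sqrt{2\kappa L}$. In that case $\|g\|_{[k]}\le\lambda m_K(k)$ for all $k<L$.

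*The range $k\ge L$.* The function $k\log(eK/k)$ increases on $(0,K]$, so (4.6) gives $m_K(k)^2\ge ckL^2$. The norm $\|\cdot\|_{[k]}$ is $\sqrt k$-Lipschitz. Except with probability $1/(2p)$,
$$\|g\|_{[k]}\le m_K(k)+\sqrt{2k\kappa L}\le\big(1+C\sqrt{\kappa/L}\big)m_K(k)\le\lambda m_K(k).$$

There are at most $K$ values of $k$, so $\mathbb P(g\notin\lambda Q)\le2/P$.

Finally, $\operatorname{dist}(g,\lambda Q)\le\operatorname{dist}(g,O)$. The latter is $1$-Lipschitz with mean at most $C\sqrt{\log(2n)}$. Let $a$ be a large multiple of $\sqrt{\log(2n)}$. By concentration, the event $\operatorname{dist}(g,O)>a$ contributes at most $1/n$ to the second moment. Thus $\mathbb E\operatorname{dist}(g,\lambda Q)^2\le2a^2/P+1/n$, and $P\le n$. ∎

**Proposition 4.7.** *Each of the following holds with probability at least $1-\delta/3$:*
$$W_+\le\lambda(w(T)+C\Lambda),\qquad W_+\le w(T)+C\sqrt P\Lambda,\qquad W_-\ge w(T)-C\sqrt P\Lambda .$$

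*Proof.* Let $\mathcal O$ be the set of arrays with all segments in $O$. Let $\mathcal Q=\operatorname{conv}\mathcal O$, which is the set of arrays with all segments in $Q$. Both are product sets. There are $Pr$ segments, so Lemma 4.6 gives
$$d(\lambda\mathcal Q)\le C\Lambda,\qquad d(\mathcal Q)\le d(\mathcal O)\le C\sqrt P\Lambda .$$

Obtain $\Gamma^*$ from $\Gamma$ by replacing each segment $u$ by $u^*$, and let $\bar U=\mathbb E\Gamma^*\in\mathcal O$. The array $\Sigma^{\mathrm T}\Gamma^*$ is standard Gaussian. For every $U\in\mathcal O$, the array $\Sigma^{\mathrm T}U$ has the same law as $\Sigma^{\mathrm T}\bar U$. Two uses of Jensen's inequality show that, for convex $F$ and $U\in\mathcal Q$,
$$\mathbb EF(\Sigma^{\mathrm T}U)\le\mathbb EF(\Sigma^{\mathrm T}\bar U)\le\mathbb EF(\Gamma).$$
Take $F=e^{ts\phi}$. By Gaussian concentration, the set $s\mathcal Q$ satisfies the hypothesis of Lemma 4.5 with the plus sign and $\mu=s\,w(T)$. The choices $s=\lambda$ and $s=1$ give the first two bounds.

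For the third, let $a=\mathbb E\|\Gamma^*-\bar U\|\le C\sqrt P\Lambda$. Then $\phi(\Sigma^{\mathrm T}\bar U)\ge\mathbb E_\Gamma\phi(\Sigma^{\mathrm T}\Gamma^*)-a$. For $U\in\mathcal O$, Jensen's inequality gives
$$\mathbb Ee^{-t\phi(\Sigma^{\mathrm T}U)}\le e^{ta}\,\mathbb Ee^{-t\phi(\Gamma)}\le e^{-t(w(T)-a)+t^2/2}.$$
Apply Lemma 4.5 to $\mathcal O$ with the minus sign and $\mu=w(T)-a$. ∎

### 4.4 Completion of the proof

Each $q_j$ is binomial with mean $q$. By Bernstein's inequality, $|q_j-q|\le\sqrt{2qu}+u$ except with probability $2e^{-u}$. Considering the cases $u\le q$ and $u>q$, this implies $|\sqrt{q_j}-\sqrt q|\le3\sqrt u$. Hence $\sqrt r\,\beta'\le C\Lambda$ with probability at least $1-\delta/3$. Fix such an $R$.

**Part (a).** Let $W$ be the smaller of the two upper bounds in Proposition 4.7, and fix $\Sigma$ with $W_+\le W$. Put
$$\Delta=\max_{x\in T}\big|\|Gz(x)\|-\sqrt q\big|,\qquad \mu=W/\sqrt r+\beta' .$$
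The three quantities in Proposition 4.2 are $1$-Lipschitz functions of the weights. Therefore
$$\mathbb P(\Delta>\mu+t)\le2e^{-t^2/2}\qquad(t\ge0). \tag{4.7}$$
By (4.1), the distortion equals $\Delta/\sqrt q$. It is at most $(W+C\Lambda)/\sqrt l\le\theta$, except with conditional probability $\delta/3$. The three exceptional probabilities add up to $\delta$.

**Part (b).** Keep the same $R$ and $\Sigma$. Let $\Xi$ consist of the signs of the Gaussian weights $G$, and let $\nu(z)=\sum_jq_j\|z_j\|^2$. A Gaussian weight has mean absolute value $\sqrt{2/\pi}$. Expanding the square gives
$$\mathbb E\big[\|Gz\|^2\,\big|\,\Xi\big]=\tfrac2\pi\|\Xi z\|^2+\big(1-\tfrac2\pi\big)\nu(z). \tag{4.8}$$

By (4.7), $\mathbb E\exp((\Delta-\mu)_+^2/4)\le3$. Conditional Jensen and Markov inequalities show that, except with probability $\delta/3$,
$$\mathbb E[\Delta^2\mid\Xi]^{1/2}\le\mu+2\sqrt{\log(9/\delta)}=:\theta_0\sqrt q .$$
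Put $\theta_1=\beta/\sqrt q$. For $x\in T$ and $z=z(x)$, let
$$a=\big(\mathbb E[\|Gz\|^2\mid\Xi]/q\big)^{1/2},\qquad b=\big(\nu(z)/q\big)^{1/2}.$$
Then $|a-1|\le\theta_0$ and $|b-1|\le\theta_1$. By (4.8), the sketch with sign weights satisfies
$$\|\Omega x\|^2=\tfrac\pi2a^2-\big(\tfrac\pi2-1\big)b^2 .$$

Since $b^2\ge1-2\theta_1$, this is at most $(1+\frac\pi2(\theta_0+\theta_1))^2$. If $\theta_1\le1$, then $a^2\ge1-2\theta_0$ and $b^2\le1+3\theta_1$ give the lower bound $1-\pi(\theta_0+\theta_1)$. If $\theta_1>1$, that bound is trivial. Finally, $\theta_0+\theta_1\le(W+C\Lambda)/\sqrt l\le\theta$.

**Part (c).** Combine the third bounds of Propositions 4.2 and 4.7 with concentration. With probability at least $1-\delta$,
$$\sqrt r\min_{\|y\|=1}\max_{x\in T}\langle y,Gz(x)\rangle\ge w(T)-\sqrt l-C\sqrt P\Lambda>0,$$
provided that the constant in $\rho$ is large enough. The convex cone $\Omega\mathcal K$ then lies in no closed half-space, so it equals $\mathbb R^l$.

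If $\mathcal K$ is a subspace, its dimension is at least $w(T)^2>l$, so it meets the kernel nontrivially. Otherwise choose $x\in\mathcal K$ with $-x\notin\mathcal K$, and $x'\in\mathcal K$ with $\Omega x'=-\Omega x$. Then $x+x'$ is a nonzero element of $\mathcal K\cap\ker\Omega$. This proves Theorem 2.1. ∎

*Proof of Proposition 2.3.* The arguments for (a) and (b) use only an upper bound $W$ on $W_+$, so it suffices to supply a new one.

Condition on $\Pi$. Let $\ell^k_{ib}\le1$ be the squared norm of the column of $B_k\Pi^{\mathrm T}$ indexed by $(i,b)$. Put $\tau=4\sqrt{\log(2n)}$ and
$$\mathcal C_b=\Big\{u\in\mathbb R^p:\ \|u\|_\infty\le\tau,\ \ \Big(\sum_i\ell^k_{ib}u_i^2\Big)^{1/2}\le\Big(\sum_i\ell^k_{ib}\Big)^{1/2}+\tau\ \text{ for }k=1,2\Big\}.$$
This set contains zero. By concentration, its complement has Gaussian measure at most $(2p+2)e^{-\tau^2/2}\le p^{-2}$. The Cauchy–Schwarz inequality gives $d(\mathcal C)^2\le2r$ for the corresponding product set.

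For $U\in\mathcal C$,
$$\mathbb E_D\,\phi(\Pi^{\mathrm T}DU)\le\sum_{k=1}^2\Big(\sum_{i,b}\ell^k_{ib}U_{ib}^2\Big)^{1/2}\le\|B_1\|_F+\|B_2\|_F+2\tau\sqrt r=:\mu .$$
As a function of the signs, $\phi(\Pi^{\mathrm T}DU)$ is convex and $\tau$-Lipschitz. Every such function $F$ satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{Ct^2\tau^2}$ for $t>0$ [24]. Lemma 4.5 with $s=C\tau$ now gives, with probability at least $1-\delta/3$,
$$W_+\le\|B_1\|_F+\|B_2\|_F+C\sqrt r\,\log(2n/\delta).\qquad∎$$

## 5 Proof of the lower bound

We prove Theorem 2.2. Let $M=\lceil\log n\rceil$. Let $T_1$ consist of the vectors with exactly $r$ nonzero entries, all equal to $\pm r^{-1/2}$ and all held by one processor. Define
$$T=S^{n-1}\cap M\operatorname{conv}T_1 .$$

We have $|T_1|\le P(2eK)^r$ and $\log P\le r$. For large $p$, the set $T$ contains every vector supported on the first $M^2$ blocks with entries $\pm1/(M\sqrt r)$. These two facts give
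$$\tfrac2\pi M^2r\le w(T)^2\le2M^2r\log(2e^2K). \tag{5.1}$$
In particular, $r\log n=o(w(T)^2)$.

Given $R$, choose $j$ with $q_j\le q$. It suffices to find $u\in\mathbb R^p$ with
$$G_ju=0,\qquad\|u\|=1,\qquad\|u\|_1\le M. \tag{5.2}$$
Indeed, put $x=r^{-1/2}\Sigma^{\mathrm T}(uh_j^{\mathrm T})$. This unit vector lies in $T$, because $T_1$ is symmetric and invariant under $\Sigma$. Also $z_j(x)=u$, and all other $z_{j'}(x)$ vanish, so $\Omega x=0$. Condition (5.2) is easy to meet when $q_j=0$, so assume $q_j\ge1$.

**Part (i).** The Garnaev–Gluskin theorem [25, Chapter 10] states that every subspace of $\mathbb R^p$ of codimension at most $m$, where $1\le m<p$, contains a unit vector with
$$\|u\|_1\le C\max\big\{1,\sqrt{m/\log(ep/m)}\big\}.$$
If $l\le c_0\kappa\,w(T)^2$, then (5.1) gives $q_j\le8c_0M^2\log(2p)=O(\log^3p)$. For large $p$, it follows that $\log(ep/q_j)\ge\frac12\log(2p)$. So $\ker G_j$ contains a unit vector with $\|u\|_1\le C\max\{1,4\sqrt{c_0}M\}$. This gives (5.2) when $c_0$ is a small absolute constant and $p$ is large.

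**Part (ii).** The statement for $l\ge(1+\eta)\kappa\,w(T)^2$ follows from Theorem 2.1(a) with $\delta=1/n$.

Suppose that $l\le(1-\eta)\kappa\,w(T)^2$. Since $K\to\infty$, (5.1) gives
$$q_j\le(1-\eta+o(1))\,2M^2\log p .$$
Consider the closed convex cone $\mathcal K_0=\{u\in\mathbb R^p:\|u\|_1\le Mu_1\}$. Its unit vectors satisfy $\|u\|_1\le M$.

To bound its width from below, let $k=M^3$ and let $g\in\mathbb R^p$ be standard Gaussian. Take $u_1=1$. On the $k$ indices $i\ge2$ with the largest $|g_i|$, take $u_i=\operatorname{sign}(g_i)(M-1)/k$. Set all other entries to zero. Then $u\in\mathcal K_0$, and $\|u\|$ is deterministic and at most $\sqrt{1+1/M}$. By (4.6),
$$w(\mathcal K_0\cap S^{p-1})\ge\frac{(M-1)\,m_{p-1}(k)}{k\sqrt{1+1/M}}\ge(1-o(1))\,M\sqrt{2\log p}.$$

For block size one and a single processor, the sketch is a dense Gaussian matrix. We may therefore apply Theorem 2.1(c) to $G_j$ and $\mathcal K_0$, with $\delta=1/p$. The error term is $O(\sqrt{\log p})=o(M\sqrt{\log p})$. Thus $\ker G_j$ contains a unit vector of $\mathcal K_0$ with probability tending to one, which gives (5.2). ∎

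## 6 Conclusion

With Gaussian weights and a local shuffle, the block SRHT satisfies Gordon's bound on every set, up to an additive term $C\sqrt{r\log(2n/\delta)}$ in the width and the factor $\lambda$. In the regime of Theorem 2.2(ii), the resulting factor $\log p/\log K$ in the number of rows is exact for the worst set. Sparse vectors, the randomized SVD and the Nyström approximation do not pay this factor.

Three questions remain open. The best constant for sign weights is not determined here. The operation count grows like $\varepsilon^{-2}$ at distortion $\varepsilon$, and we do not know whether a variant of the transform avoids this while keeping the sharp constant. Finally, the absolute constants were not optimized, and experiments would be needed to choose the block size in practice.

## References

1. O. Balabanov, M. Beaupère, L. Grigori, V. Lederer. Block subsampled randomized Hadamard transform for low-rank approximation on distributed architectures. arXiv preprint, 2022.
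2. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
3. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
4. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.
5. M. Martínez Aguilar, L. Grigori. Block leverage score homogenizers for parallel, optimal-dimension subspace embeddings. arXiv:2612.18422.
6. S. Oymak, B. Recht, M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. *Inf. Inference* 7, 2018.
7. M. Sun, Z. Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762.
8. R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.
9. N. Ailon, H. Rauhut. Fast and RIP-optimal transforms. arXiv:1301.0878.
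10. J. Nelson, E. Price, M. Wootters. New constructions of RIP matrices with fast multiplication and fewer rows. arXiv:1211.0986.
11. I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
12. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.
13. A. Eftekhari, H. L. Yap, C. Rozell, M. Wakin. The restricted isometry property for random block diagonal matrices. arXiv:1210.3395.
14. S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7, 2018.
15. *A projection criterion for Gaussian phase transitions in basis pursuit.* arXiv:2612.44452.
16. D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv preprint, 2024.
17. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.* 1, 1991.
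18. D. Bartl, S. Mendelson. Empirical approximation of the Gaussian distribution in $\mathbb R^d$. *Adv. Math.*, 2025.
19. S. Boucheron, M. Thomas. Concentration inequalities for order statistics. *Electron. Commun. Probab.* 17, 2012.
20. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
21. A. Gittens. The spectral norm error of the naive Nyström extension. arXiv:1110.5305.
22. B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52, 2010.
23. A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications.* Springer, 2011.
24. M. Ledoux. On Talagrand's deviation inequalities for product measures. *ESAIM Probab. Stat.* 1, 1997.
25. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
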